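\documentclass[11pt,reqno]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\T}{^{\mathrm{\scriptscriptstyle T}}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{\Large\bf Permutation inference in factorial survival designs\\ under left truncation and general filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The CASANOVA permutation test of Ditzhaus, Janssen and Pauly is asymptotically valid for factorial hypotheses on cumulative hazards under right censoring. Its authors left open whether this remains true under truncation and other filtering mechanisms. We answer the question by deriving the permutation limit in Aalen's multiplicative intensity model. The test is valid for all filtering mechanisms if and only if the hypothesis forces all hazards to be equal. Under independent left truncation, the nominal $5\%$ test for interaction in a $2\times3$ design can have an asymptotic type-1 error above $96\%$. We then prove that studentizing by subject-level residuals restores the $\chi^2$ permutation limit for delayed entry, interrupted observation and recurrent events. Finite sample exactness under exchangeability is kept, and no lower bound on the risk sets is needed. The theorem also covers a data-driven matrix weighting, which is asymptotically maximin and can be arbitrarily more efficient than the original weighting even for right-censored data.
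\end{abstract}

\section{Introduction}\label{sec:intro}

Patients in registries and prevalent cohorts are rarely followed from the time origin. They enter late, they may be out of observation for a while, and the event of interest may recur. For tests based on a normal approximation this makes little difference, since the multiplicative intensity model of \citet{aalen1978} covers all these cases \citep[Chapter III]{ABGK}. For permutation tests the matter is less clear.

Under right censoring, \citet{neuhaus1993} showed that studentized log-rank statistics may be permuted even if the censoring distributions differ. \citet{brendel2014} and \citet{df2020} carried this over to combinations of several weights. The CASANOVA of \citet{DJP}, published as \citet{DGJP}, extends the method to main and interaction effects in factorial designs. Its central result \citep[Theorem 4]{DJP} says that the permuted Wald-type statistic has the same $\chi^2$ limit as the statistic itself has under the null hypothesis. In their outlook, the authors point out that their asymptotic test extends to truncation and other filtering mechanisms, and they leave the validity of the permutation test open.

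Later work on factorial survival designs has mainly varied the estimand or the class of weights. Examples are the permutation test for medians of \citet{ddp2021} and the kernel test of \citet{dfr2022}, which is calibrated by a wild bootstrap. Both treat right-censored data. The wild bootstrap is available in the multiplicative intensity model \citep{bluhmki2019}, but it is not exact under exchangeability. \citet{pan1998} applied permutation log-rank tests for equal survival curves to left-truncated data and studied them by simulation. The general theory of studentized permutation tests \citep{janssen1997,chung2013,pauly2015} explains what is needed: a linear expansion and a consistent variance estimator, not only within the groups but also for their mixture. Here lies the difficulty. A mixture of right-censored samples again has a multiplicative intensity, whereas a mixture of left-truncated samples in general does not. Thus martingale methods are lost. Moreover, the risk sets may be small at any part of the time axis, which prevents a direct use of the functional delta method.

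In this paper we settle the open question and extend the permutation theorem. We obtain
\begin{itemize}
\item[(a)] the permutation limit of the CASANOVA statistic under general filtering, with a necessary and sufficient condition for it to be $\chi^2$;
\item[(b)] left-truncated counterexamples for every hypothesis other than equality of all hazards, and examples with asymptotic type-1 error arbitrarily close to $0$ or to $1$;
\item[(c)] a modified test without tuning parameters that is exact under exchangeability, is asymptotically valid under general filtering, and has the local power of the asymptotic CASANOVA test;
\item[(d)] the same validity for an adaptively weighted test that attains the maximin power bound, without smoothness conditions on the hazards.
\end{itemize}
Two ingredients are borrowed. The variance estimator in (c) is of the robust type of \citet{linwei1989} and \citet{lawless1995}. The weighting in (d) follows the weighted least squares idea of \citet{huffer1991} for the additive hazards model; a different matrix weighting, based on ordinary least squares, appears in \citet{dfr2022}. Our contribution is their permutation theory. The discrete martingale of the earlier proofs is replaced by a bound for quadratic permutation statistics and, on small risk sets, by the Poincar\'e inequality for random transpositions.

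Section~\ref{sec:setup} introduces the model. The statistics and their power are treated in Section~\ref{sec:asy}. Section~\ref{sec:perm} contains the main result, Theorem~\ref{thm:perm}, and Section~\ref{sec:ex} shows how far the original test can be from its level. The proofs are in the appendix.

\section{The set-up}\label{sec:setup}

For subject $i=1,\ldots,n_j$ of group $j=1,\ldots,k$ we observe a record $(N_{ji},Y_{ji})$. It consists of a counting process and a left-continuous at-risk indicator with values in $\{0,1\}$. The records are independent, and identically distributed within groups. We suppose that
\begin{equation}\label{eq:model}
M_{ji}(t)=N_{ji}(t)-\int_0^tY_{ji}\dd A_j
\end{equation}
is a martingale in the filtration of the record. The cumulative hazard $A_j$ is an atomless $\sigma$-finite measure on $(0,\infty)$. We identify measures with their distribution functions and put $0/0=0$. The null hypothesis is
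\[
\mathcal H_0:\ H\dd\mathbf A=0,\qquad \mathbf A=(A_1,\ldots,A_k)\T,
\]
where $H\in\R^{d\times k}$ satisfies $H\mathbf 1_k=0$. Without loss of generality the rows of $H$ are orthonormal, so $1\le d\le k-1$. The hypothesis means $A_1=\cdots=A_k$ exactly when $d=k-1$. Main and interaction effects in a two-way layout have $d<k-1$.

Let $n=\sum_jn_j$ and $\kappa_{nj}=n_j/n\to\kappa_j\in(0,1)$. Define
\begin{gather*}
y_j=\kappa_jEY_{j1},\quad y=\sum_jy_j,\quad \dd\nu_j=y_j\dd A_j,\quad \nu=\sum_j\nu_j,\quad p_j=\frac{y_j}{y},\quad q_j=\frac{\dd\nu_j}{\dd\nu},\\
\dd A_0=\frac{\dd\nu}{y}=\sum_jp_j\dd A_j,\qquad F_0=1-\exp(-A_0).
\end{gather*}
Let $\mathcal T$ be the set of times $t$ with $y_j(t)>0$ and $A_j(t)<\infty$ for all $j$.

\begin{assumption}\label{ass:model}
We have $\nu_j(\mathcal T)>0$ for all $j$, and one of the following holds.
\begin{itemize}
\item[(i)] A subject has at most one event and is not at risk after it, and $\int A_j\dd\nu_j<\infty$ for all $j$.
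\item[(ii)] $A_j(\infty)<\infty$ for all $j$.
\end{itemize}
\end{assumption}

The first requirement says that every group has events while all groups are observed. The integral in (i) is finite in every truncation model. Indeed, suppose that subjects with continuous lifetime distribution $F_j$ are sampled conditionally on an event of probability $s_j>0$. Then $\dd\nu_j\le\dd F_j/s_j$, and so $\int A_j\dd\nu_j\le1/s_j$. Hence (i) covers right censoring, left truncation and interrupted observation on the whole time axis. Case (ii) covers recurrent events in a study of finite length.

By a \emph{left-truncated model} we mean the special case $Y_{ji}(t)=I\{L_{ji}<t\le X_{ji}\}$ with $X_{ji}=\min(T_{ji},C_{ji})$. Here the entry and censoring times $L_{ji}<C_{ji}$ are independent of the lifetime $T_{ji}$ in the population, and sampling is conditional on $L_{ji}<T_{ji}$. Any law on an interval $[0,\tau]$ with $A_j(\tau)<\infty$ can occur as the law of the sampled entry times: reweight it by $\exp(A_j)$ to obtain the population law.

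Put $N_j=\sum_iN_{ji}$, and define $Y_j$ and $M_j$ likewise. Let $N=\sum_jN_j$, $Y=\sum_jY_j$ and $p_n=(Y_1,\ldots,Y_k)\T/Y$. The Nelson--Aalen estimators are given by $\dd\wh A_j=\dd N_j/Y_j$ and $\dd\wh A=\dd N/Y$, and the pooled Kaplan--Meier estimator by $1-\wh F(t)=\prod_{s\le t}\{1-\Delta\wh A(s)\}$.

\section{Asymptotic results}\label{sec:asy}

\subsection{Wald-type tests}

We use the same weight functions as \citet{DJP}.

\begin{assumption}\label{ass:w}
The components of $\wt w=(\wt w_1,\ldots,\wt w_m)\T$ are linearly independent polynomials.
\end{assumption}

Assumptions~\ref{ass:model} and \ref{ass:w} are in force from now on. Write $\wh w(t)=\wt w\{\wh F(t-)\}$ and $w(t)=\wt w\{F_0(t)\}$, and let $e_1,\ldots,e_k$ be the unit vectors of $\R^k$. For a predictable $d\times d$ matrix process $K_n$, set
\[
U_n=n^{-1/2}\int Y\,\wh w\otimes K_nH\dd\wh{\mathbf A}=n^{-1/2}\sum_j\int g_{nj}\dd N_j,\qquad g_{nj}=\wh w\otimes\frac{K_nHe_j}{p_{nj}}.
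\]
We compare two covariance estimators,
\[
\wh W_n=\frac1n\sum_j\int g_{nj}g_{nj}\T\dd N_j,\qquad
\wh V_n=\frac1n\sum_{j,i}\wh\epsilon_{ji}\wh\epsilon_{ji}\T,\qquad
\wh\epsilon_{ji}=\int g_{nj}(\dd N_{ji}-Y_{ji}\dd\wh A_j),
\]
and the corresponding Wald-type statistics
\[
S_n=U_n\T\wh W_n^+U_n,\qquad R_n=U_n\T\wh V_n^+U_n,
\]
where $^+$ denotes the Moore--Penrose inverse. We consider two choices of $K_n$.

The \emph{product weighting} is $K_n=p_{n1}\cdots p_{nk}I_d$, and we put $K(p,q)=p_1\cdots p_kI_d$. With this choice, $S_n$ is exactly the CASANOVA statistic for the projection matrix $H\T H$.

For the \emph{adaptive weighting}, fix $\rho\in(0,1)$ and integers $\ell_n$ with $\ell_n/n^{1/2}\to\infty$ and $\ell_n/n\to0$. Let $J_n=I\{Y\ge\ell_n\}$. Let $q_n(t)$ be the vector of group proportions among the last $\ell_n$ events strictly before $t$, with $q_n(t)=p_n(t)$ if there are fewer such events. For $u\in[0,\infty)^k$ put
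\[
K^*(u)=\lim_{\eta\downarrow0}\{H\diag(u+\eta\mathbf 1_k)^{-1}H\T\}^{-1},
\]
and define
\[
K(p,q)=K^*(u),\quad u_j=\frac{p_j}{\min\{\max(q_j/p_j,\rho),1/\rho\}},\qquad K_n=J_nK(p_n,q_n).
\]
The ratio $q_{nj}/p_{nj}$ estimates $\dd A_j/\dd A_0$. Thus the contrasts are weighted by the inverse of their estimated local covariance.

For both weightings, let $g_j=w\otimes K(p,q)He_j/p_j$ and $V=\sum_j\int g_jg_j\T\dd\nu_j$.

\begin{theorem}\label{thm:asy}
Use the product weighting, or use the adaptive weighting and let $A_1,\ldots,A_k$ be mutually absolutely continuous. Then $V$ is regular, and $\wh W_n$ and $\wh V_n$ converge to $V$ in probability. Under $\mathcal H_0$,
\begin{equation}\label{eq:lin}
U_n=n^{-1/2}\sum_j\int g_j\dd M_j+o_P(1),
\end{equation}
and $R_n=S_n+o_P(1)$ converges in distribution to $\chi^2_{md}$. Under a fixed alternative with $\sum_j\int g_j\dd\nu_j\ne0$, both statistics tend to infinity in probability.
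\end{theorem}

\subsection{Local alternatives}

Fix a model that satisfies $\mathcal H_0$. A \emph{local alternative} is a sequence of models \eqref{eq:model} that is contiguous to the fixed one and has hazards
\[
\dd A_{nj}=(1+n^{-1/2}\gamma_j)\dd A_j,\qquad \int|\gamma_j|\dd\nu_j<\infty.
\]

\begin{corollary}\label{cor:local}
In the setting of Theorem~\ref{thm:asy} and under a local alternative, $S_n$ and $R_n$ converge in distribution to $\chi^2_{md}(\delta)$, where $\delta=\mu\T V^{-1}\mu$ and $\mu=\sum_j\int g_j\gamma_j\dd\nu_j$.
\end{corollary}

The weights $\wt w$ are meant to detect contrasts whose course over time lies in their span, that is,
\begin{equation}\label{eq:dir}
H\dd\mathbf A_n=n^{-1/2}\Theta w\dd A_0,\qquad\Theta\in\R^{d\times m},\quad\theta=\operatorname{vec}\Theta .
\end{equation}
Against these alternatives the adaptive weighting is optimal. Let $\mathcal I=\int ww\T\otimes K(p,q)\dd\nu$, with $K$ from the adaptive weighting, and let $\chi^2_{f,\alpha}$ be the $(1-\alpha)$-quantile of $\chi^2_f$.

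\begin{theorem}\label{thm:eff}
Suppose that the null model satisfies $\rho\dd A_l\le\dd A_j$ for all $j,l$.
\begin{itemize}
\item[(a)] Under every local alternative with \eqref{eq:dir}, the adaptive weighting gives $\delta=\theta\T\mathcal I\theta$ and the product weighting gives $\delta\le\theta\T\mathcal I\theta$.
\item[(b)] There are local alternatives $P_{n,\theta}$ with \eqref{eq:dir} such that, for all $\delta>0$ and all tests $\varphi_n$ of asymptotic level $\alpha$,
\[
\limsup_{n\to\infty}\ \inf_{\theta\T\mathcal I\theta=\delta}E_{n,\theta}\varphi_n\le P\{\chi^2_{md}(\delta)>\chi^2_{md,\alpha}\}.
\]
The adaptively weighted test $I\{R_n>\chi^2_{md,\alpha}\}$ attains this bound.
\item[(c)] If $d\ge2$, $m=1$ and $\wt w\equiv1$, the ratio of the two non-centrality parameters in (a) is unbounded over right-censored models.
\end{itemize}
\end{theorem}

\section{Permutation test}\label{sec:perm}

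We reassign the group labels uniformly at random to the $n$ complete records and recompute the statistics, including $K_n$. This gives $S_n^\pi$ and $R_n^\pi$. Probabilities and expectations given the data are denoted by $P^\pi$ and $E^\pi$.

Let $(N^\circ,Y^\circ)$ be a record from the mixture of the $k$ groups with weights $\kappa_j$. Put
\[
\xi=\int w\,(\dd N^\circ-Y^\circ\dd A_0),\qquad\Gamma=E\,\xi\xi\T,\qquad\Psi=\int ww\T\dd\nu .
\]
By Lemma~\ref{lem:gamma}, both matrices are finite and regular without any further assumption. Let $\lambda_1,\ldots,\lambda_m>0$ be the eigenvalues of $\Psi^{-1}\Gamma$.

\begin{theorem}\label{thm:perm}
Let Assumptions~\ref{ass:model} and \ref{ass:w} hold, and use either weighting. Under $\mathcal H_0$, under fixed alternatives and under local alternatives, we have in probability
\begin{align}
\sup_x\big|P^\pi(R_n^\pi\le x)-P(\chi^2_{md}\le x)\big|&\to0,\label{eq:permR}\\
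\sup_x\Big|P^\pi(S_n^\pi\le x)-P\Big(\sum_{r=1}^m\lambda_rQ_r\le x\Big)\Big|&\to0,\label{eq:permS}
\end{align}
where $Q_1,\ldots,Q_m$ are independent $\chi^2_d$ variables.
\end{theorem}

Let $c^\pi_{n,\alpha}$ be the conditional $(1-\alpha)$-quantile of $R_n^\pi$. By \eqref{eq:permR} it converges in probability to $\chi^2_{md,\alpha}$. This gives the following.

\begin{corollary}
If the records are exchangeable, the test $I\{R_n>c_{n,\alpha}^\pi\}$ has level $\alpha$ for every $n$, and size exactly $\alpha$ after the usual randomization on the boundary. In the setting of Theorem~\ref{thm:asy} it is asymptotically exact under $\mathcal H_0$ and has the power properties stated in Section~\ref{sec:asy}.
\end{corollary}

Statement \eqref{eq:permS} answers the question of \citet{DJP}.

\begin{theorem}\label{thm:iff}
The permutation limit of $S_n$ is $\chi^2_{md}$ if and only if $\Gamma=\Psi$.
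\begin{itemize}
\item[(a)] If $A_1=\cdots=A_k$, then $\Gamma=\Psi$ for every filtering mechanism.
\item[(b)] In a left-truncated model, let $L$ and $X$ be the entry and exit time of the record $(N^\circ,Y^\circ)$, and put $\phi(t)=\int_0^tw\dd A_0$. If $EA_0(X)^2<\infty$, then
\begin{equation}\label{eq:cov}
\Gamma-\Psi=E\{\phi(L)\xi\T+\xi\phi(L)\T\}.
\end{equation}
Under pure right censoring the moment condition holds and $\Gamma=\Psi$.
\item[(c)] For every $H$ with $d<k-1$ and every $\wt w$, there is a left-truncated model with constant hazard rates that satisfies $\mathcal H_0$ and $\Gamma_{11}<\Psi_{11}$.
\end{itemize}
\end{theorem}

Part (b) recovers Theorem 4 of \citet{DJP} for fixed and contiguous laws, and it explains the failure. If the groups differ in both hazard and entry time, then the entry time predicts the residual $\xi$ in the pooled sample, and $\wh W_n$ ignores this. By (a) and (c), the original permutation theorem extends to all null models exactly when $d=k-1$.

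\section{Worst-case examples}\label{sec:ex}

For $m=1$, write $\lambda=\Gamma/\Psi$. By Corollary~\ref{cor:local} and Theorem~\ref{thm:perm}, the rejection probability of the original permutation test tends to
\begin{equation}\label{eq:level}
P\{\chi^2_d(\delta)>\lambda\chi^2_{d,\alpha}\},
\end{equation}
with $\delta=0$ under $\mathcal H_0$. In the models of Theorem~\ref{thm:iff}(c) it is therefore liberal at every level. The error can be very large.

\begin{theorem}\label{thm:worst}
Let $m=1$ and $\wt w\equiv1$, and consider a balanced $2\times c$ design with $c\ge2$. There are left-truncated models in which the first factor has no influence on the data and $\lambda$ is arbitrarily close to
\[
\lambda(c)=1-c(c-1)\log^2(1-1/c).
\]
For $c=2$ there are also such models with arbitrarily large $\lambda$.
\end{theorem}

In these models there is no main effect of the first factor ($d=1$) and no interaction ($d=c-1$). We have $\lambda(2)\approx0.039094$ and $\lambda(3)\approx0.013588$. By \eqref{eq:level}, the $5\%$ test for interaction can have an asymptotic type-1 error above $69\%$ in the $2\times2$ design. In the $2\times3$ design the error can approach $0.05^{\lambda(3)}>96\%$. Since $\lambda(c)\sim1/(12c^2)$, it can approach $1$ as $c$ grows. For large $\lambda$, both the type-1 error and the power at any given $\delta$ are close to $0$. With the product weighting, the test based on $R_n$ is asymptotically exact in all these models.

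\section{Outlook}

Replacing $\wh W_n$ by $\wh V_n$ costs no asymptotic power and removes the restriction to right censoring. Apart from exactness under exchangeability, all our results are asymptotic, and we have not run simulations. The models of Section~\ref{sec:ex} are extreme by design, so the error of the original test in typical cohorts remains to be studied. The same holds for the choice of $\ell_n$ and $\rho$ in small samples. We also do not know the smallest possible value of $\lambda$ for a given design.

\appendix

\section{Preliminaries}

Constants $C$ may depend on the model, $H$, $\wt w$ and $\rho$, but not on $n$, $t$ or $\eps$. Inequalities are meant for large $n$.

Under Assumption~\ref{ass:model}, $E\exp\{N_{j1}(\infty)\}<\infty$. In case (ii) this holds because $\exp\{N_{j1}-(\mathrm e-1)\int_0^\cdot Y_{j1}\dd A_j\}$ is a nonnegative local martingale. The $M_{ji}$ are therefore orthogonal square integrable martingales in the joint filtration. Almost surely no two events coincide, and every subject is at risk at its own event times.

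If $B$ is a sum of independent Bernoulli variables with $EB=b$, then
\[
E(1+B)^{-2}\le2\int_0^1s\,E(1-s)^B\dd s\le2\int_0^1s\,\mathrm e^{-bs}\dd s\le2/b^2 .
\]
Hence, if $Y'$ is obtained from $Y$ by deleting at most three subjects,
\begin{equation}\label{eq:inv}
E\{1+Y'(t)\}^{-2}\le8/\{ny(t)\}^2 .
\end{equation}

\begin{lemma}\label{lem:K}
The map $K^*$ is continuous on $[0,\infty)^k$. There is a bounded measurable map $Z:[0,\infty)^k\to\R^{k\times d}$ with
\begin{equation}\label{eq:Z}
HZ(u)=I_d,\qquad\diag(u)Z(u)=H\T K^*(u),\qquad Z(u)\T\diag(u)Z(u)=K^*(u).
\end{equation}
Consequently, for both weightings, $K$ is continuous on pairs of probability vectors, smooth near $(\kappa,\kappa)$ and positive definite when all $p_j>0$, and $\|K(p,q)He_j\|\le Cp_j$.
\end{lemma}

\begin{proof}
We have $x\T K^*(u)x=\inf\{\sum_ju_jz_j^2:Hz=x\}$. As an infimum of linear functions of $u$, this is upper semicontinuous. It is also nondecreasing and homogeneous in $u$. Since $u'\to u$ implies $u'\ge(1-\eta)u$ eventually for each $\eta>0$, it is lower semicontinuous too.

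For positive $u$ put $Z(u)=\diag(u)^{-1}H\T K^*(u)$. By the theorem of \citet{stewart1989}, $(HDH\T)^{-1}HD$ is bounded over all positive diagonal matrices $D$, so $Z$ is bounded. For other $u$, the function $\eta\mapsto Z(u+\eta\mathbf 1_k)$ is bounded and rational, and we let $Z(u)$ be its limit at $0$. The identities \eqref{eq:Z} pass to the limit. The second one gives $\|K^*(u)He_j\|\le Cu_j$. Finally, $u_j\le p_j/\rho$ is continuous in $(p,q)$ and equals $p_j^2/q_j$ near $(\kappa,\kappa)$.
\end{proof}

\begin{lemma}\label{lem:conv}
(a) Let $h_n$ be predictable and uniformly bounded, with $h_n(t)\to0$ in probability for $\nu_j$-almost all $t$. Then $n^{-1}E\int|h_n|\dd N_j\to0$.

(b) For $\nu$-almost all $t$ we have $y(t)>0$ and $(Y/n,p_n,q_n,\wh w)(t)\to(y,p,q,w)(t)$ in probability.
\end{lemma}

\begin{proof}
(a) The expression equals $\int n^{-1}E(|h_n|Y_j)\dd A_j$. The integrand is at most $\min(E|h_n|,Cy_j)$, and $\int y_j\dd A_j<\infty$. Apply dominated convergence.

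(b) The claims on $Y/n$ and $p_n$ follow from the law of large numbers. The maps $N_{j1}\mapsto N_{j1}(t)$ are ordered in $t$, so they form a VC class with a square integrable envelope. Therefore $\sup_t|N_j(t)/n-(\kappa_{nj}/\kappa_j)\nu_j(t)|=O_P(n^{-1/2})$ \citep[Sections 2.5 and 2.6]{vdvw}. Fix $t$ with $\nu(t)>0$. With probability tending to one, there is a shortest interval $B_n=[s_n,t)$ containing $\ell_n$ events. As $\ell_n/n^{1/2}\to\infty$,
\[
\nu(B_n)=\{1+o_P(1)\}\ell_n/n,\qquad q_{nj}(t)=\nu_j(B_n)/\nu(B_n)+o_P(1).
\]
Lebesgue's differentiation theorem on the time scale $\nu(\cdot)$ gives $q_n(t)\to q(t)$ for $\nu$-almost all $t$.

By \eqref{eq:inv}, $Ep_{nj}\le Cp_j$. Let $B$ be a Borel set with $A_0(B)<\infty$. By dominated convergence, the compensator $\sum_j\int_Bp_{nj}\dd A_j$ of $\wh A(B)$ tends to $A_0(B)$ in $L^1$. For the same reason the second moment of the martingale part,
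\[
E\sum_{s\in B}\{\Delta\wh A(s)\}^2=\sum_j\int_BE(p_{nj}/Y)\dd A_j,
\]
tends to $0$. If $A_0(t)<\infty$, take $B=(0,t)$ and use $|\prod_s(1-x_s)-\exp(-\sum_sx_s)|\le\sum_sx_s^2$ for $x_s\in[0,1]$. This gives $\wh F(t-)\to F_0(t)$. If $A_0(t)=\infty$, take $B=(0,t)\cap\{y\ge\eps\}$, use $1-\wh F(t-)\le\exp\{-\wh A(B)\}$ and let $\eps\downarrow0$.
\end{proof}

A nonzero polynomial has finitely many zeros, and $\{F_0=x\}$ is $\nu$-null for every $x<1$. Hence
\begin{equation}\label{eq:nonzero}
v\T w\ne0\quad\nu\text{-almost everywhere on }\{A_0<\infty\}\supset\mathcal T,\qquad\text{for each }v\ne0 .
\end{equation}

\begin{lemma}\label{lem:gamma}
We have $E(\int Y^\circ\dd A_0)^2<\infty$. The matrices $\Gamma$ and $\Psi$ are finite and regular.
\end{lemma}

\begin{proof}
Since $E\{Y^\circ(s)Y^\circ(t)\}\le y(t)$ and $\dd\nu_j/y\le\dd A_j$,
\[
E\Big(\int Y^\circ\frac{\dd\nu_j}{y}\Big)^2\le2\iint_{s<t}\dd A_j(s)\dd\nu_j(t)=2\int A_j\dd\nu_j<\infty .
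\]
Summing the integrals over $j$ gives finiteness. By \eqref{eq:nonzero}, $\Psi$ is regular. Suppose that $v\T\xi=0$ almost surely for some $v\ne0$, and put $f=v\T w$.

In case (i), $f(t)=\int_0^tfY^\circ\dd A_0$ holds almost surely at the event time $t$, if there is one. Thus $|f(t)|\le\int_0^t|f|\dd A_0$ for $\nu$-almost all $t$. By Gronwall's inequality, $f$ vanishes $\nu$-almost everywhere on $\{A_0<\infty\}$, contrary to \eqref{eq:nonzero}.

In case (ii), restrict each $A_j$ to $\{y_j>0\}$, which does not change the model. Then $\bar A=\sum_jA_j$ satisfies $\dd A_0\le\dd\bar A$ and $\bar A\ll\nu$. Choose $t$ with $0<a:=\bar A((t,\infty))<1/4$. The variable $D_j=\int_t^\infty f\dd M_{j1}$ differs from $\int_t^\infty fY_{j1}\dd(A_0-A_j)$ by a square integrable variable that is known at time $t$, and $D_j$ is orthogonal to that variable. Hence
\[
E\int_t^\infty f^2Y_{j1}\dd A_j=ED_j^2\le E\Big\{\int_t^\infty fY_{j1}\dd(A_0-A_j)\Big\}^2\le2a\,E\int_t^\infty f^2Y_{j1}\dd(A_0+A_j).
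\]
Multiplying by $\kappa_j$ and summing yields $\int_t^\infty f^2\dd\nu\le4a\int_t^\infty f^2\dd\nu$. So this integral is zero although $\nu((t,\infty))>0$, again contrary to \eqref{eq:nonzero}.
\end{proof}

\section{Proofs of Section~\ref{sec:asy}}

\subsection{Proof of Theorem~\ref{thm:asy} and Corollary~\ref{cor:local}}

By Lemmas~\ref{lem:K} and \ref{lem:conv}, the $g_{nj}$ are uniformly bounded and
\begin{equation}\label{eq:g}
n^{-1}E\int\|g_{nj}-g_j\|^2\dd N_j\to0 .
\end{equation}
With the law of large numbers this gives $\wh W_n\to V$ and $n^{-1/2}U_n\to\sum_j\int g_j\dd\nu_j$. Next,
\[
\wh\epsilon_{ji}-\int g_j\dd M_{ji}=\int(g_{nj}-g_j)\dd M_{ji}-\int g_{nj}\frac{Y_{ji}}{Y_j}\dd M_j .
\]
Sum the second moments over $i$. The first term on the right contributes $o(n)$ by \eqref{eq:g}. The second contributes at most $C\int P(Y_j>0)\dd A_j\le C\int\min(1,ny_j)\dd A_j=o(n)$. Hence $\wh V_n\to V$.

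If $\theta\T V\theta=0$, then $e_j\T H\T K(p,q)\Theta w=0$ holds $\nu_j$-almost everywhere on $\mathcal T$, for all $j$. For the product weighting, \eqref{eq:nonzero} gives $H\T\Theta=0$. For the adaptive weighting, the $\nu_j$ are equivalent on $\mathcal T$, so $\Theta w=0$ almost everywhere there. In both cases $\Theta=0$, and $V$ is regular.

Under $\mathcal H_0$ we have $\sum_jg_{nj}Y_j\dd A_j=Y\wh w\otimes K_nH\dd\mathbf A=0$. Thus $U_n=n^{-1/2}\sum_j\int g_{nj}\dd M_j$, and \eqref{eq:g} gives \eqref{eq:lin}. The central limit theorem completes the proof of Theorem~\ref{thm:asy}.

By contiguity, \eqref{eq:lin} and all limits in probability persist under a local alternative. The leading term of \eqref{eq:lin} equals
\[
n^{-1/2}\sum_j\int g_j(\dd N_j-Y_j\dd A_{nj})+n^{-1}\sum_j\int g_j\gamma_jY_j\dd A_j .
\]
The second part tends to $\mu$. The first is the terminal value of a martingale with jumps $O(n^{-1/2})$ whose predictable variation tends to $V$. Rebolledo's theorem \citep[Theorem II.5.1]{ABGK} gives the corollary. \qed

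\subsection{Proof of Theorem~\ref{thm:eff}}

(a) On $\{y>0\}$ the densities $r_j=\dd A_j/\dd A_0$ lie in $[\rho,1/\rho]$ and $q_j=p_jr_j$. Hence $u_j=p_j/r_j$. For either weighting, \eqref{eq:dir} gives
\[
\mu=\int w\otimes K(p,q)\Theta w\dd\nu=\Big\{\int ww\T\otimes K(p,q)\dd\nu\Big\}\theta ,
\]
so $\mu$ depends on the $\gamma_j$ only through $\theta$. Put $z=Z(u)\Theta w$, and let $\gamma_j^\theta=z_j/r_j$ on $\{y>0\}$ and $\gamma_j^\theta=0$ elsewhere. By \eqref{eq:Z}, these functions are bounded, they satisfy \eqref{eq:dir}, and
\[
\sum_j\int(\gamma_j^\theta)^2\dd\nu_j=\int z\T\diag(u)z\dd\nu=\theta\T\mathcal I\theta .
\]
For the adaptive weighting, \eqref{eq:Z} also shows $\gamma_j^\theta=\theta\T g_j$ on $\{y_j>0\}$. Thus $V=\mathcal I$ and $\mu=\mathcal I\theta$, so $\delta=\theta\T\mathcal I\theta$. For the product weighting, write $\mu=\sum_j\int g_j\gamma_j^\theta\dd\nu_j$. Bessel's inequality gives $\mu\T V^{-1}\mu\le\sum_j\int(\gamma_j^\theta)^2\dd\nu_j$.

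(b) Let $P_{n,\theta}$ give record $(j,i)$ the density $\mathcal E(n^{-1/2}\int\gamma_j^\theta\dd M_{ji})_\infty$ with respect to its null law, where $\mathcal E$ is the stochastic exponential. Put $\Lambda=\int Y_{ji}\dd A_j$. The exponential process is dominated by $\exp[Cn^{-1/2}\|\theta\|\{N_{ji}(\infty)+\Lambda\}]$, which is integrable for large $n$. Indeed, $\Lambda$ is bounded in case (ii). In case (i), $P(\Lambda>x)\le\mathrm e^{-x}$, because $(1-N_{ji})\exp(\int_0^\cdot Y_{ji}\dd A_j)$ is a nonnegative local martingale. So $P_{n,\theta}$ is a probability measure, and by Girsanov's theorem its hazards are $(1+n^{-1/2}\gamma^\theta_j)\dd A_j$. By \eqref{eq:lin} for the adaptive weighting, the log-likelihood ratio is
\[
\sum_j\Big\{\int\log(1+n^{-1/2}\theta\T g_j)\dd N_j-n^{-1/2}\int\theta\T g_jY_j\dd A_j\Big\}=\theta\T U_n-\tfrac12\theta\T\mathcal I\theta+o_P(1),
\]
uniformly for bounded $\theta$. In particular, $P_{n,\theta}$ is contiguous. Now mix the $P_{n,\theta}$ so that $\mathcal I^{1/2}\theta$ is uniform on the sphere of radius $\delta^{1/2}$. Up to $o_P(1)$, the likelihood ratio of the mixture is a continuous, strictly increasing function of $U_n\T\mathcal I^{-1}U_n$. The Neyman--Pearson lemma bounds the limiting average power, and hence the minimal power, by that of the test which rejects for $U_n\T\mathcal I^{-1}U_n>\chi^2_{md,\alpha}$. This statistic equals $R_n+o_P(1)$. By Le Cam's third lemma, its power converges to the stated value along every convergent sequence $\theta_n$ on the ellipsoid.

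(c) Take standard exponential lifetimes, and censor only group $k$, uniformly on $[0,\eps]$. Choose $\theta$ outside the span of $He_k$. For $j<k$ we have $u_j\ge\kappa_j$, so
\[
\theta\T\mathcal I\theta\ge(1-\kappa_k)\inf\Big\{\sum_{j<k}\kappa_jz_j^2:Hz=\theta\Big\}>0
\]
uniformly in $\eps$. For the product weighting the $g_j$ vanish after time $\eps$. Bessel's inequality then gives $\delta\le\sum_j\int_0^\eps(\gamma_j^\theta)^2\dd\nu_j=O(\eps)$. \qed

\section{Proof of Theorem~\ref{thm:perm}}

By contiguity it suffices to treat a fixed model. Number the records as $(N^i,Y^i)$, $i=1,\ldots,n$. For the product weighting, $\ell_n$ and $J_n$ serve only as devices of the proof.

\subsection{The pooled scores}

Let
\[
\xi_i=\int w\,(\dd N^i-Y^i\dd A_0),\qquad\wh\xi_i=\int J_n\wh w\,(\dd N^i-Y^i\dd\wh A),
\]
so that $\sum_i\wh\xi_i=0$. For $\eps>0$ put $B_\eps=\{y<\eps\}$ and
\[
\zeta_i=N^i(B_\eps)+\int_{B_\eps}Y^i\dd\wh A .
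\]
Let $\Omega_{n,\eps}$ be the event that $Y(t)\ge n\eps/2$ at all event times $t\notin B_\eps$. For $t\notin B_\eps$, independence and Hoeffding's inequality give $E[Y^i(t)I\{Y(t)<n\eps/2\}]\le EY^i(t)\exp(-n\eps^2/C)$. The expected number of event times violating the condition is therefore at most $Cn\exp(-n\eps^2/C)$. Thus $P(\Omega_{n,\eps})\to1$.

\begin{lemma}\label{lem:scores}
(a) $\lim_{\eps\downarrow0}\limsup_nn^{-1}E\sum_i\zeta_i^2=0$.

(b) $\sum_i\|\wh\xi_i-\xi_i\|^2=o_P(n)$. Hence $n^{-1}\sum_i\wh\xi_i\wh\xi_i\T\to\Gamma$ in probability and $\max_i\|\wh\xi_i\|=o_P(n^{1/2})$.
\end{lemma}

\begin{proof}
(a) Write $\int_{B_\eps}Y^i\dd\wh A=\sum_lv_{il}$ with $v_{il}=\int_{B_\eps}(Y^i/Y)\dd N^l$. As $\sum_iv_{il}=N^l(B_\eps)$, we have $\sum_{i,l}v_{il}^2\le\sum_lN^l(B_\eps)^2$. For distinct $i,l,l'$, delete these three subjects from $Y$ to get $Y'$. Then $Y^i/Y\le Y^i/(1+Y')$. Independence, the Cauchy--Schwarz inequality and \eqref{eq:inv} give
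\[
Ev_{il}v_{il'}\le\frac C{n^2}\iint_{B_\eps^2}\frac{E\{Y^i(s)Y^i(t)\}}{y(s)y(t)}\dd\nu(s)\dd\nu(t)=\frac C{n^2}E\Big(\int_{B_\eps}Y^i\dd A_0\Big)^2 .
\]
Altogether $n^{-1}E\sum_i\zeta_i^2\le CE\{N^\circ(B_\eps)+\int_{B_\eps}Y^\circ\dd A_0\}^2$. Since $\nu(y=0)=0$, this tends to $0$ by Lemma~\ref{lem:gamma} and dominated convergence.

(b) By (a) and the last limit, we may restrict all integrals to $\{y\ge\eps\}$ with $\eps$ fixed. On $\Omega_{n,\eps}$ the difference $\wh\xi_i-\xi_i$ then equals
\[
\int(\wh w-w)\dd N^i-\int Y^i\Big(\frac{n\wh w}{Y}-\frac wy\Big)I\{Y\ge n\eps/2\}\frac{\dd N}{n}-\int Y^i\frac wy\Big(\frac{\dd N}n-\dd\nu\Big).
\]
The average over $i$ of the squared norm of the first term is at most
\[
\Big\{n^{-1}\sum_iN^i(\infty)^3\Big\}^{1/2}\Big\{n^{-1}\int\|\wh w-w\|^4\dd N\Big\}^{1/2},
\]
which is $o_P(1)$ by Lemma~\ref{lem:conv}. The same lemma and $Y^i\le1$ show that the second term is $o_P(1)$ uniformly in $i$. Given record $i$, the third term is a sum of independent variables. It has variance $O(1/n)$ and mean $O(\|\kappa_n-\kappa\|+\{1+N^i(\infty)\}/n)$. So its second moment tends to $0$ uniformly in $i$. The remaining claims follow because the $\xi_i$ are square integrable and i.i.d.\ within groups.
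\end{proof}

\subsection{Inequalities for random labels}

Let $x_i\in\{e_1,\ldots,e_k\}$ be the permuted label of record $i$. Let $\eta_i$ and $\eta_i'$ denote two fixed, possibly equal, coordinates of $x_i-\kappa_n$.

\begin{lemma}\label{lem:quad}
For all real numbers $z_i$ and $z_{il}$,
\[
E^\pi\Big(\sum_iz_i\eta_i\Big)^2\le\sum_iz_i^2,\qquad
E^\pi\Big|\sum_{i,l}z_{il}\eta_i\eta_l'\Big|\le\sum_i|z_{ii}|+C\Big(\sum_{i,l}z_{il}^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
The covariance matrix of $(\eta_i)_i$ has norm at most $n/\{4(n-1)\}$, which gives the first claim. For the second, expand the square of the off-diagonal sum into products of four factors. If an index occurs only once in a product, average its factor over all indices not used by the other factors, and use $\sum_i\eta_i=\sum_i\eta'_i=0$. This gains a factor $O(1/n)$ and lowers the number of single indices by at most two. So products with two, three and four distinct indices have means $O(1)$, $O(n^{-1})$ and $O(n^{-2})$. By the Cauchy--Schwarz inequality, the corresponding sums of $|z_{il}z_{i'l'}|$ are at most $2$, $4n$ and $n^2$ times $\sum z_{il}^2$.
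\end{proof}

We use two further known facts. First, Hoeffding's inequality holds for sampling without replacement \citep{hoeffding1963}, so
\begin{equation}\label{eq:hoeff}
P^\pi\{p^\pi_{nj}(t)<\kappa_{nj}/2\}\le\exp\{-\kappa_{nj}^2Y(t)/2\}.
\end{equation}
Second, the spectral gap of random transpositions \citep{diaconis1981} gives
\[
\operatorname{var}f(\pi)\le\frac1{2n}\sum_{i<l}E\{f(\pi\circ(i\,l))-f(\pi)\}^2
\]
for every function $f$ of a uniform permutation $\pi$. In particular, if exchanging the labels of $i$ and $l$ always changes $f$ by at most $d_i+d_l$, then
\begin{equation}\label{eq:poinc}
\operatorname{var}f\le\sum_id_i^2 .
\end{equation}

\subsection{Linearization}

From now on $o_P$ refers to the joint law of data and permutation. Let $G(p,q)$ be the $d\times k$ matrix with columns $K(p,q)He_j/p_j$, and put $G_0=G(\kappa_n,\kappa_n)$. By Lemma~\ref{lem:K}, $G$ is bounded and is smooth near $(\kappa,\kappa)$. Moreover,
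\begin{equation}\label{eq:Gp}
G(p,q)p=K(p,q)H\mathbf 1_k=0 .
\end{equation}
Denote by $\wh\epsilon_i^{\,\pi}$ the residual of record $i$ in the permuted sample.

\begin{lemma}\label{lem:linperm}
We have
\[
U_n^\pi=n^{-1/2}\sum_i\wh\xi_i\otimes G_0x_i+o_P(1),\qquad\sum_i\|\wh\epsilon_i^{\,\pi}-\wh\xi_i\otimes G_0x_i\|^2=o_P(n).
\]
\end{lemma}

\begin{proof}
Let $\mathcal D_1$ be the set of event times with $Y\ge\ell_n$, and $\mathcal D_2$ the set of the other event times. Let $i(t)$ be the subject with the event at $t$. In Steps 1 to 3, sums over $t$ run through $\mathcal D_1$.

\emph{Step 1: the averaging weights.} We can write $p_n^\pi(t)=\sum_la_l(t)x_l$ and $q_n^\pi(t)=\sum_lb_l(t)x_l$. Here $a_l=Y^l/Y$, and $b_l(t)$ is the share of subject $l$ in the last $\ell_n$ events, or $a_l(t)$ if there are fewer. These probability vectors do not depend on the labels. We have $a_l(t)\le1/\ell_n$. Once $\ell_n$ events have occurred, $b_l(t)\le N^l(\infty)/\ell_n$. The sum of $b_l(t)$ over these times is at most $N^l(\infty)$, because each event is counted at no more than $\ell_n$ later event times. Hence, for $c=a$ and for $c=b$,
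\begin{align}
\sum_t\Big\{c_{i(t)}(t)+\sum_lc_l(t)^2\Big\}&\le\frac C{\ell_n}\sum_lN^l(\infty)^2=o_P(n^{1/2}),\label{eq:c1}\\
\sum_{i,l}\Big\{\sum_{t:i(t)=i}c_l(t)\Big\}^2&\le\max_iN^i(\infty)\sum_{t,l}c_l(t)^2=o_P(n).\label{eq:c2}
\end{align}
Put $\Delta_t=\|p_n^\pi(t)-\kappa_n\|+\|q_n^\pi(t)-\kappa_n\|$ and $G_t=G\{p_n^\pi(t),q_n^\pi(t)\}$. Then $\|G_t-G_0\|\le C\Delta_t$, and Lemma~\ref{lem:quad} with \eqref{eq:c1} gives
\begin{equation}\label{eq:Delta}
\sum_t\Delta_t^2=o_P(n^{1/2}).
\end{equation}

\emph{Step 2: the statistic on $\mathcal D_1$.} By \eqref{eq:Gp}, the contribution of $\mathcal D_1$ to $n^{1/2}U_n^\pi$ is
\[
\sum_t\wh w(t)\otimes G_t\{x_{i(t)}-p_n^\pi(t)\}=\sum_i\wh\xi_i\otimes G_0x_i+\sum_t\wh w(t)\otimes(G_t-G_0)\{x_{i(t)}-p_n^\pi(t)\}.
\]
Let $G'$ be the derivative of $G$ at $(\kappa_n,\kappa_n)$. Since $G$ is smooth near that point and bounded everywhere,
\[
(G_t-G_0)\{x_{i(t)}-p_n^\pi(t)\}=G'[p_n^\pi(t)-\kappa_n,\,q_n^\pi(t)-\kappa_n](x_{i(t)}-\kappa_n)+O(\Delta_t^2).
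\]
By \eqref{eq:Delta}, the error terms add up to $o_P(n^{1/2})$. The leading terms produce a bounded number of forms $\sum_{i,l}z_{il}\eta_i\eta'_l$, with bounded coefficients, where $z_{il}=\sum_{t:i(t)=i}\wh w_r(t)c_l(t)$. Each form is $o_P(n^{1/2})$ by Lemma~\ref{lem:quad}, \eqref{eq:c1} and \eqref{eq:c2}.

\emph{Step 3: the residuals on $\mathcal D_1$.} By \eqref{eq:hoeff} and a union bound, we may assume that $p_{nj}^\pi(t)\ge\kappa_{nj}/2$ for all $j$ and all $t\in\mathcal D_1$. If $x_i=e_j$, the contribution of $\mathcal D_1$ to $\wh\epsilon_i^{\,\pi}$ is
\[
\sum_t\{\wh w(t)\otimes G_te_j\}\Big[I\{i(t)=i\}-a_i(t)\frac{x_{i(t),j}}{p^\pi_{nj}(t)}\Big].
\]
Its distance from $\wh\xi_i\otimes G_0x_i$ is at most $C$ times
\[
\sum_{t:i(t)=i}\Delta_t+\sum_ta_i(t)\Delta_t+\sum_{j'=1}^k\Big\|\sum_ta_i(t)\wh w(t)(x_{i(t),j'}-\kappa_{nj'})\Big\| .
\]
Square each of these three terms and sum over $i$. The first gives at most $\max_iN^i(\infty)\sum_t\Delta_t^2$, and the second at most $\sum_{t,i}a_i(t)^2\cdot\sum_t\Delta_t^2$. Both are $o_P(n)$ by \eqref{eq:c1} and \eqref{eq:Delta}. By Lemma~\ref{lem:quad}, the third has conditional mean at most $C\sum_{i,l}\{\sum_{t:i(t)=l}a_i(t)\}^2$, which is $o_P(n)$ by \eqref{eq:c2}.

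\emph{Step 4: small risk sets.} For the adaptive weighting, $\mathcal D_2$ contributes nothing. Consider the product weighting and fix $\eps$. On $\Omega_{n,\eps}$ we have $\mathcal D_2\subset B_\eps$. The contribution of $\mathcal D_2$ to $n^{1/2}U_n^\pi$ is
\[
f=\sum_{t\in\mathcal D_2}\wh w(t)\otimes G_tx_{i(t)},\qquad G_tx_{i(t)}=H\diag\Big\{\prod_{j'\ne j}p^\pi_{nj'}(t):j=1,\ldots,k\Big\}x_{i(t)} .
\]
The subject $i(t)$ belongs to the risk set, so $E^\pi\{x_{i(t)}\mid p_n^\pi(t)\}=p_n^\pi(t)$ by symmetry. With \eqref{eq:Gp} this gives $E^\pi f=0$. Exchanging the labels of $i$ and $l$ changes $p_n^\pi(t)$ by at most $2\{a_i(t)+a_l(t)\}$, and it changes $x_{i(t)}$ only at the events of $i$ and $l$. It therefore changes $f$ by at most $C(\zeta_i+\zeta_l)$. By \eqref{eq:poinc}, $E^\pi\|f\|^2\le C\sum_i\zeta_i^2$.

The contribution of $\mathcal D_2$ to $\wh\epsilon_i^{\,\pi}$ has norm at most
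\[
C\Big[N^i(B_\eps)+\sum_j\sum_{t\in\mathcal D_2}Y^i(t)\frac{I\{Y_j^\pi(t)>0\}}{Y_j^\pi(t)}\Big].
\]
By \eqref{eq:hoeff}, $E^\pi[I\{Y_j^\pi(t)>0\}/Y_j^\pi(t)^2]\le C/Y(t)^2$. By Minkowski's inequality, this contribution has conditional second moment at most $C\zeta_i^2$. Lemma~\ref{lem:scores}(a) now shows, on letting $n\to\infty$ and then $\eps\downarrow0$, that $\mathcal D_2$ is negligible in both assertions.
\end{proof}

\subsection{Completion of the proof}

By \eqref{eq:Gp}, the vectors $G_0x_i$ have mean zero. Their covariance matrix $G_0\diag(\kappa_n)G_0\T$ converges to the regular matrix
\[
\Sigma=K(\kappa,\kappa)H\diag(\kappa)^{-1}H\T K(\kappa,\kappa).
\]
We use the combinatorial central limit theorem in the form of \citet{bolthausen1984}. If an array $(c_{il})$ has zero row and column sums and $\sigma^2=\sum c_{il}^2/(n-1)>0$, then the Kolmogorov distance of $\sum_ic_{i\pi(i)}/\sigma$ from $N(0,1)$ is at most $C\sum|c_{il}|^3/(n\sigma^3)$. Take $c_{il}=n^{-1/2}\theta\T(\wh\xi_i\otimes G_0e_{j(l)})$, where $j(l)$ is the original group of record $l$ and $\theta\ne0$. By Lemmas~\ref{lem:gamma} and \ref{lem:scores}(b), $\sigma^2\to\theta\T(\Gamma\otimes\Sigma)\theta>0$ and the bound tends to $0$, both in probability. Lemma~\ref{lem:linperm} and the Cram\'er--Wold device show that the conditional law of $U_n^\pi$ tends to $N(0,\Gamma\otimes\Sigma)$ in probability.

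Next,
\begin{align*}
\wh V_n^\pi&=n^{-1}\sum_i\wh\xi_i\wh\xi_i\T\otimes G_0\diag(x_i)G_0\T+o_P(1),\\
\wh W_n^\pi&=n^{-1}\sum_i\Big(\int\wh w\wh w\T\dd N^i\Big)\otimes G_0\diag(x_i)G_0\T+o_P(1).
\end{align*}
The first line follows from Lemma~\ref{lem:linperm}. The second follows from \eqref{eq:Delta} and from $|\mathcal D_2|=o_P(n)$, which holds by Lemma~\ref{lem:conv}. Both sums are linear in the labels. By Lemma~\ref{lem:quad}, their entries have conditional variances at most $Cn^{-2}\sum_i\|\wh\xi_i\|^4$ and $Cn^{-2}\sum_iN^i(\infty)^2$, which are $o_P(1)$. Taking conditional means gives
\[
\wh V_n^\pi\to\Gamma\otimes\Sigma,\qquad\wh W_n^\pi\to\Psi\otimes\Sigma
\]
in probability. Both limits are regular, and $(\Psi\otimes\Sigma)^{-1}(\Gamma\otimes\Sigma)=\Psi^{-1}\Gamma\otimes I_d$. The continuous mapping theorem and P\'olya's theorem give \eqref{eq:permR} and \eqref{eq:permS}. \qed

\section{Proofs of Theorems~\ref{thm:iff} and \ref{thm:worst}}

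\subsection{Proof of Theorem~\ref{thm:iff}}

If $\sum_r\lambda_rQ_r$ is $\chi^2_{md}$, then comparing means and variances gives $\sum_r\lambda_r=\sum_r\lambda_r^2=m$. So all $\lambda_r=1$, that is, $\Gamma=\Psi$. The converse is clear.

(a) Here $\dd A_0=\dd A_j$ on $\{y>0\}$. Thus $\xi=\int w\dd M_{j1}$ in group $j$, and the martingale isometry gives $\Gamma=\Psi$.

(b) Let $f=v\T w$ and $h=v\T\phi$. Then $v\T\xi=\int f\dd N^\circ-\{h(X)-h(L)\}$, and $N^\circ$ can jump only at $X$. Also $\{h(X)-h(L)\}^2=2\int\{h-h(L)\}fY^\circ\dd A_0$. Expanding the square gives
\[
(v\T\xi)^2=\int f^2\dd N^\circ-2\int hf\,(\dd N^\circ-Y^\circ\dd A_0)+2h(L)\,v\T\xi .
\]
All terms are integrable. The middle one has mean zero, because $hf$ is deterministic and $\dd\nu=y\dd A_0$. This proves \eqref{eq:cov}. Under pure right censoring $L=0$, and $EA_0(X)^2<\infty$ by Lemma~\ref{lem:gamma}.

(c) The kernel of $H$ contains $\mathbf 1_k$ and has dimension at least two. So it contains a nonconstant vector $v\in[1,2]^k$. Give group $j$ the hazard rate $v_j$, and let $v_{j_0}$ be the smallest rate. Choose $a>0$ such that $\wt w_1$ has no zero in $(0,4a]$. Let the subjects of group $j_0$ enter at $0$ or at $a$, each with probability $1/2$ in the sample. All other subjects enter at $0$, and everybody is censored at $2a$. On $(0,2a]$ the pooled hazard rate $\alpha_0=\sum_jp_jv_j$ exceeds $v_{j_0}$. There we also have $0<F_0\le4a$, so $w_1$ has constant sign. By \eqref{eq:cov},
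\[
\Gamma_{11}-\Psi_{11}=\kappa_{j_0}\phi_1(a)\int_a^{2a}w_1(t)\,\mathrm e^{-v_{j_0}(t-a)}\{v_{j_0}-\alpha_0(t)\}\dd t<0 .
\]
This proves (c). \qed

\subsection{Proof of Theorem~\ref{thm:worst}}

All laws below depend only on the level $l\in\{1,\ldots,c\}$ of the second factor. Call $(s-1,s]$ period $s$. Level $l$ has hazard rate $h>0$ in the periods $s\equiv l\pmod c$ and hazard rate zero otherwise. Let $b\ge2c$ be a multiple of $c$. The sampled population consists of $b$ cohorts $s=c,\ldots,c+b-1$ of equal probability. Cohort $s$ belongs to the level congruent to $s$, enters at time $s-c$ and is censored at time $s$. Its members can therefore fail only in period $s$.

In a period $s$ with $c\le s\le b$, exactly the cohorts $s,\ldots,s+c-1$ are at risk, one from each level. In particular, Assumption~\ref{ass:model} holds. For $0<x\le1$ we have $y(s-1+x)=(c-1+\mathrm e^{-hx})/b$, and hence
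\[
A_0(s-1+x)-A_0(s-1)=\log\frac{c}{c-1+\mathrm e^{-hx}} .
\]
In each cohort with $2c-1\le s\le b$, the score $\xi$ is therefore distributed as
\[
\xi_h=I\{U>\mathrm e^{-h}\}-(c-1)\log\frac c{c-1+\mathrm e^{-h}}-\log\frac c{c-1+\max(U,\mathrm e^{-h})},
\]
with $U$ uniform on $(0,1)$. In the other $2c-2$ cohorts, $|\xi|\le1+ch$. As $\Psi=1-\mathrm e^{-h}$, we obtain $\lambda\to E\xi_h^2/(1-\mathrm e^{-h})$ for $b\to\infty$.

For $h\to\infty$, $\xi_h$ converges boundedly to $1+(c-1)\log a+\log U_a$, where $a=1-1/c$ and $U_a$ is uniform on $(a,1)$. Direct integration gives
\[
E\log U_a=-1-(c-1)\log a,\qquad\operatorname{var}(\log U_a)=1-\frac{a\log^2a}{(1-a)^2}=\lambda(c).
\]
This proves the first claim.

For the second claim, censor everybody at time $\tau>1$. Level 1 enters at $0$ and has survival function $(1+t)^{-2}$. Level 2 has hazard rate $1$, and its sampled entry times have a density proportional to $(1+t)^{-2}$ on $(0,\tau)$. A subject of level 2 is at risk at $t\le\tau$ with probability at least
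\[
\int_0^t(1+s)^{-2}\mathrm e^{-(t-s)}\dd s\ge(1+t)^{-2}(1-\mathrm e^{-t}).
\]
So the pooled hazard rate is at least $1/3$ on $[1,\tau]$. For a subject of level 1 with lifetime $T$, this gives $-\xi\ge\{\min(T,\tau)-4\}/3$. Since $ET^2=\infty$, we get $\Gamma\to\infty$ as $\tau\to\infty$, whereas $\Psi\le1$. \qed

\end{document}
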